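# A rigidity theorem for local polynomial regression in the distance for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract:** One way to raise the order of a functional kernel estimator is to fit a polynomial in the distance to the target curve. We show that this can gain a power of the bandwidth only on finite-dimensional designs. The covariate has an arbitrary law on a separable Hilbert space, and the data are stationary and ergodic. Consider the curves at which the fit of some fixed degree, with the uniform kernel, has bias $O(h^{1+\varepsilon})$ for every continuous linear regression operator. For positive degrees, we also require the small ball probability to halve, at least, when a small radius is shrunk by a fixed factor. We prove that the law is rectifiable on this set. That is, it is carried there by countably many finite-dimensional Lipschitz graphs and is absolutely continuous with respect to their Hausdorff measures. At almost every such curve, the Nadaraya–Watson estimator already gains a power. Under the same small ball condition, these conclusions also follow from the usual smoothness assumption on the radial regression profile, imposed for all linear operators. No doubling condition or bound on the dimension is assumed.

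**Keywords:** functional data analysis; local polynomial estimation; bias; small ball probability; rectifiability; Fano's inequality

**Mathematics Subject Classification:** 62G08, 62R10, 28A75, 60B11

## 1. Introduction

The kernel estimator of a regression operator uses a functional covariate only through its distance to the target curve $x$ [10]. For a Lipschitz operator its bias is $O(h)$, where $h$ is the bandwidth. Ferraty, Mas and Vieu [8] expressed the leading bias term through the derivative at zero of the radial profile
$$\Psi(u)=\mathbb E\big(r(X)-r(x)\,\big|\,\|X-x\|=u\big).$$
It is then natural to remove that term by fitting a line, or a polynomial, in one real variable. Barrientos-Marin, Ferraty and Vieu [2] introduced local linear fitting in a scalar locating function, and its limit theory was developed in [14, 22]. Bouanani and Bouzebda [4] considered an arbitrary degree $p$ and strongly mixing data. They assume that the profile has $p+1$ derivatives at zero and state a bias of order $h^{p+1}$. In $\mathbb R^d$ with a smooth design density, extrapolation in the distance does give higher-order bias [5, 16].

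The attraction of the method is that $p+1$ coefficients appear to do the work of a Taylor polynomial in infinitely many variables. However, smoothness of $\Psi$ does not follow from smoothness of $r$. Already for linear $r$, it is a condition on the law of $X$. This paper asks which laws can satisfy it.

We prove that only finite-dimensional laws can. Suppose that, on a set of curves, the fit with the uniform kernel has bias $O(h^{1+\varepsilon})$ for all linear operators. Suppose also, if $p\ge1$, that the mild small ball condition (H1) below holds there. Then the law of $X$ is rectifiable on that set. Under (H1), the same follows if the profiles of all linear operators have two derivatives at zero, and the first derivative then vanishes almost everywhere. This excludes infinite-dimensional Gaussian laws, and also fractal-type laws of non-integer order. Estimators that fit many coordinates of $X$, such as those of [1, 3, 9, 12], are not subject to this obstruction. Our result also differs from small ball lower bounds such as [13], since linear operators are easy to estimate by other means.

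The statistical statements rest on a geometric theorem: a measure on a Hilbert space is rectifiable wherever the barycentre of the ball of radius $h$ lies within $O(h^{1+\varepsilon})$ of its centre. The closest results we know are those of Mattila and Preiss [15] and Villa [20]. They concern Euclidean space and assume density bounds in a prescribed dimension. Here there is no dimension to start from, bounded sets are not relatively compact, and even the Lebesgue density theorem can fail [17].

We use Gaussian-weighted moments, an idea of Preiss [18]. The main new step is to view the Gaussian tilts of the design as a statistical model. If barycentres are accurate, a sample mean recovers the centre of the tilt. Fano's inequality, whose link with metric entropy is classical [21], then limits how many centres there can be.

Section 2 gives the notation. Section 3 states the main results, and Section 4 treats the conditional distribution. Section 5 contains concluding remarks. The theorems are proved in Section 6 and the lemmas in Appendix A. Appendix B records the standard tools.

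## 2. Local polynomial regression

Let $\mathfrak F$ be a separable real Hilbert space. Let $(X_i,Y_i)$ be a strictly stationary ergodic sequence in $\mathfrak F\times\mathbb R$; every stationary $\alpha$-mixing sequence qualifies. Write $\mu$ for the law of $X$ and $r(x)=\mathbb E(Y\mid X=x)$. Balls $B(x,h)$ are closed, and
$$\phi_x(h)=\mu(B(x,h)),\qquad \Lambda_x(h)=-\log\phi_x(h).$$
Target points $x$ always belong to the support of $\mu$, and $Y$ is assumed integrable on $\{X\in B(x,h)\}$.

The estimator of degree $p$ is the intercept $\widehat c_0$ of
$$\widehat c=\arg\min_{c\in\mathbb R^{p+1}}\sum_{i=1}^n\Big(Y_i-\sum_{l=0}^pc_l\|X_i-x\|^l\Big)^2\mathbf 1_{\{\|X_i-x\|\le h\}}.\tag{2.1}$$
Suppose that the law of $\|X-x\|$ has at least $p+1$ support points in $[0,h]$. By the ergodic theorem, $\widehat c_0-r(x)$ then converges almost surely as $n\to\infty$. We call its limit the *bias* and denote it by $\mathfrak B_p(x,h;r)$. It does not depend on the serial dependence of the data.

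For $r_\theta=\langle\theta,\cdot\rangle$ we have $\mathfrak B_p(x,h;r_\theta)=\langle\theta,P_h(0)\rangle$. Here $P_h$ is the $\mathfrak F$-valued polynomial of degree at most $p$ that minimizes
$$\mathbb E\Big(\big\|X-x-P(\|X-x\|)\big\|^2\,\mathbf 1_{\{\|X-x\|\le h\}}\Big).$$

**Definition 2.1.** The fit of degree $p$ has a *power gain* at $x$ if, for every $\theta\in\mathfrak F$, there is $\varepsilon>0$ such that $\mathfrak B_p(x,h;r_\theta)=O(h^{1+\varepsilon})$ as $h\to0$.

A $d$-dimensional Lipschitz graph is the graph of a Lipschitz map $T\to T^\perp$, where $T$ is a subspace of dimension $d$. For $d=0$ it is a point.

**Definition 2.2.** The measure $\mu$ is *rectifiable* on a set $G$ if $G$ is covered, up to a null set, by Borel sets $G_0,G_1,\dots$ such that:

- $G_d$ lies in countably many $d$-dimensional Lipschitz graphs;
- $\mu|_{G_d}$ is absolutely continuous with respect to $d$-dimensional Hausdorff measure;
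- $\log\phi_x(h)/\log h\to d$ as $h\to0$, for every $x\in G_d$.

## 3. Main results for the regression operator

### 3.1. Rigidity of the design

We consider the following conditions at a point $x$.

**(H1)** There is $\tau\in(0,1)$ such that $\phi_x(\tau h)\le\phi_x(h)/2$ for all small $h$.

**(H2)** For every $\theta\in\mathfrak F$ there are $c_\theta\in\mathbb R$ and $\varepsilon>0$ such that a version of the profile satisfies
$$\mathbb E\big(\langle\theta,X-x\rangle\,\big|\,\|X-x\|=u\big)=c_\theta u+O(u^{1+\varepsilon}),\qquad u\to0.$$

**(H3)** There are $v_x\in\mathfrak F$ and $\varepsilon>0$ such that
$$\Big\|\mathbb E\big(X-x-\|X-x\|\,v_x\;\big|\;X\in B(x,h)\big)\Big\|=O(h^{1+\varepsilon}),\qquad h\to0.$$

All constants and exponents may depend on $x$. Let $\mathcal A_0$ be the set where (H3) holds with $v_x=0$. Let $\mathcal A_1$ be the set where (H1) and (H3) hold.

**Theorem 3.1.** *Let $\mu$ be any Borel probability measure on $\mathfrak F$. Then $\mu$ is rectifiable on $\mathcal A_0$, and $v_x=0$ for $\mu$-almost every $x\in\mathcal A_1$.*

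**Theorem 3.2.** *Let $G$ be the set of points $x$ at which at least one of the following holds:*

1. *the fit of degree $0$ has a power gain;*
2. *(H1) holds and the fit of some degree $p\ge1$ has a power gain;*
3. *(H1) and (H2) hold.*

*Then $\mu$ is rectifiable on $G$, and the fit of degree $0$ has a power gain at $\mu$-almost every point of $G$. At $\mu$-almost every point where the third condition holds, $c_\theta=0$ for all $\theta$.*

### 3.2. Comments on the conditions

Condition (H1) puts no lower bound on small ball probabilities. It holds when $\phi_x$ is rapidly varying, when it is regularly varying with positive index, and when $\phi_x(h)\asymp h^a$ with $a>0$. It also holds throughout the support of any non-constant Gaussian element. To see this, condition on all principal components but one and compare chord lengths, which gives $\phi_x(\tau h)\le C\tau\phi_x(h)$ for $\tau\le1/2$. Under (H1), the law of $\|X-x\|$ has infinitely many support points in each $[0,h]$, so the bias is defined for every $p$.

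Condition (H2) follows from assumption (H3)(ii) of [4] for any $p\ge1$, when that assumption is imposed on linear operators and the locating function is the distance. It involves no kernel. In dimension at least two, assumptions (H4) and (U3) of [4] force the locating function to equal $\pm\|\cdot-x\|(1+o(1))$, because it is continuous and does not vanish off $x$. We treat the distance itself, and not these perturbations of it.

The remainder in (H3) cannot be weakened to $o(h)$. There are singular measures on the line for which adjacent intervals of equal length have mass ratio tending uniformly to one [6]. Their barycentre error is $o(h)$.

### 3.3. Application to infinite-dimensional and fractal designs

**Corollary 3.3.** *Suppose that (H1) holds $\mu$-almost everywhere. Suppose also that either*

- *at $\mu$-almost every $x$, the ratio $\log\phi_x(h)/\log h$ does not converge to an integer; or*
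- *$\mu$ gives no mass to any finite-dimensional Lipschitz graph.*

*Then, for $\mu$-almost every $x$, condition (H2) fails. Moreover, for all $\theta$ outside a meagre set depending on $x$,*
$$\limsup_{h\to0}\frac{|\mathfrak B_p(x,h;r_\theta)|}{h^{1+\varepsilon}}=\infty\qquad\text{for every }p\ge0\text{ and every }\varepsilon>0.$$

The corollary covers every Gaussian law with infinite-dimensional support, because then $\phi_x(h)=O(h^d)$ for all $d$. It also covers every law with $\phi_x(h)\asymp h^a$ almost everywhere and $a$ not an integer. For these designs, and any set $S$ of positive measure, some linear operator violates every bound $\sup_{x\in S}|\mathfrak B_p(x,h;r)|=O(h^{1+\varepsilon})$.

In the opposite direction, the method works to every order on smooth finite-dimensional designs. The next statement is the manifold form of the Euclidean expansion in [16].

**Proposition 3.4.** *Suppose that, near $x$, the measure $\mu$ has a positive $C^\infty$ density on an embedded $C^\infty$ submanifold of dimension $1\le d<\infty$. Then (H1) and (H2) hold at $x$, and $\mathfrak B_p(x,h;r)=O(h^{p+1})$ for every $p$ and every $C^\infty$ operator $r$.*

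**Remark 3.5.** In Corollary 3.3, the operator must be allowed to depend on $x$. Take $X=\mathbf 1_{[0,U]}\in L^2[0,1]$ with $U$ uniform, and $x=\mathbf 1_{[0,u]}$ with $0<u<1$. For small $h$ we have $\phi_x(h)=2h^2$, and the barycentre error equals $h/\sqrt6$. However, $\langle\theta,X-x\rangle=O(\|X-x\|^2)$ whenever $u$ is a Lebesgue point of $\theta$. This estimate also shows that $\mu$ charges no finite-dimensional Lipschitz graph.

## 4. The conditional distribution function

Local polynomial estimation of $F^x(y)=\mathbb P(Y\le y\mid X=x)$ relies on smoothness of the corresponding profile; see (M1) in [4]. The same restriction applies, even in the Gaussian linear model.

**Corollary 4.1.** *Consider the models $Y=\langle\theta,X\rangle+\eta$, with $\eta$ standard normal and independent of $X$. Let $G$ be the set of $x$ satisfying (H1) at which, for every $\theta$, there are $y,c\in\mathbb R$ and $\varepsilon>0$ such that*
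$$\mathbb E\big(F^X(y)-F^x(y)\,\big|\,\|X-x\|=u\big)=cu+O(u^{1+\varepsilon}).$$
*Then $\mu$ is rectifiable on $G$.*

## 5. Concluding remarks

Under (H1), a smooth radial profile for all linear operators is an assumption that the design is finite-dimensional. At almost every curve where it holds, the slope that a local linear fit is meant to remove is zero.

Some questions remain. Our statements about the estimator use the uniform kernel, and Corollary 3.3 gives failure along a sequence of bandwidths. The proof uses the Hilbert structure, so it does not cover the supremum norm. We also do not know whether the power in (H3) can be replaced by a square Dini condition.

## 6. Proof of the main results

The lemmas of this section are proved in Appendix A.

### 6.1. From the estimator to barycentres

**Lemma 6.1.** *Assume (H1), and let $p\ge1$. If $\|P_h(0)\|=O(h^{1+\varepsilon})$ for some $\varepsilon>0$, then (H3) holds.*

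*Proof of Theorem 3.2 and Corollary 3.3, given Theorem 3.1.* Let $a(h)\in\mathfrak F$. Suppose that the set of $\theta$ for which $\langle\theta,a(h)\rangle=O(h^{1+\varepsilon})$ for some $\varepsilon>0$ is not meagre. This set is the union of the closed, convex, symmetric sets
$$\{\theta:\ |\langle\theta,a(h)\rangle|\le mh^{1+1/m}\text{ for all }h\le1/m\},\qquad m\ge1.$$
One of them therefore contains a ball around zero. Hence $\|a(h)\|=O(h^{1+1/m})$ for some $m$.

Apply this to $a(h)=P_h(0)$. In case 1 we obtain $x\in\mathcal A_0$. In case 2, Lemma 6.1 gives $x\in\mathcal A_1$.

In case 3, put
$$N(h)=\int_{B(x,h)}(y-x)\,d\mu(y),\qquad R(h)=\int_{B(x,h)}\|y-x\|\,d\mu(y).$$
By (H1), $R(h)\ge\tau h\phi_x(h)/2$. Integrating (H2) shows that $c_\theta=\lim_{h\to0}\langle\theta,N(h)/R(h)\rangle$. Thus $c_\theta=\langle\theta,v_x\rangle$ for some $v_x$ of norm at most one. The category argument with $a(h)=(N(h)-R(h)v_x)/\phi_x(h)$ gives $x\in\mathcal A_1$.

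Theorem 3.2 now follows from Theorem 3.1. Under the assumptions of Corollary 3.3, Theorem 3.1 gives $\mu(\mathcal A_0\cup\mathcal A_1)=0$. The category argument, applied to each $p$, proves the corollary. ∎

*Proof of Proposition 3.4.* By the Morse lemma, the manifold has local coordinates $z\in\mathbb R^d$ in which the distance to $x$ is $|z|$. The profile is then a ratio of spherical means of smooth functions. It is therefore smooth near zero, and it vanishes at zero. Also $\phi_x(h)\sim Ch^d$, and the rescaled design matrix tends to the moment matrix of the density $d\,u^{d-1}$ on $[0,1]$. That matrix is positive definite. Least squares reproduces the Taylor polynomial of degree $p$ of the profile, so the bias is $O(h^{p+1})$. ∎

*Proof of Corollary 4.1.* With $\Phi$ the standard normal distribution function,
$$F^X(y)-F^x(y)=-\Phi'(y-\langle\theta,x\rangle)\langle\theta,X-x\rangle+O(\|X-x\|^2).$$
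Since $\Phi'>0$, condition (H2) holds on $G$. ∎

### 6.2. Gaussian tilts and covering numbers

On $\mathcal A_1$, the vector $v_x=\lim N(h)/R(h)$ is unique and is a Borel function of $x$. Conditions (H1) and (H3) can be checked at rational radii, so $\mathcal A_0$ and $\mathcal A_1$ are Borel sets.

By countable decomposition and Lusin's theorem, it suffices to consider a compact set $E$ with the following properties. There are $M\ge1$, $\varepsilon\in(0,1)$ and a continuous map $v:E\to\mathfrak F$, with $\|v_x\|\le1$, such that
$$\Big\|\int_{B(x,h)}\big(y-x-\|y-x\|v_x\big)\,d\mu(y)\Big\|\le Mh^{1+\varepsilon}\phi_x(h),\qquad x\in E,\ h>0.\tag{6.1}$$
In addition, one of two cases holds:

- **(a)** $v\equiv0$;
- **(b)** (H1) holds uniformly on $E$, and $\langle v_x,e\rangle\ge1/M$ on $E$ for a fixed unit vector $e$.

We must show that $\mu$ is rectifiable on $E$ in case (a), and that $\mu(E)=0$ in case (b). In this subsection, $C$ and $c$ denote positive constants depending only on these data, and later on the constant $M'$ of Lemma 6.5.

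For $t>0$ and $x\in\mathfrak F$, define
$$Z_t(x)=\int e^{-t\|y-x\|^2/2}d\mu(y),\qquad L_t(x)=-\log Z_t(x),\qquad Q_{t,x}(dy)=\frac{e^{-t\|y-x\|^2/2}}{Z_t(x)}\,\mu(dy).$$
Let $m_t(x)$ and $\Sigma_t(x)$ be the mean and covariance operator of $Q_{t,x}$. Put
$$\varrho_t(x)=\int\|y-x\|\,dQ_{t,x},\qquad J_t(x)=t\int\|y-x\|^2dQ_{t,x}.$$
Differentiation under the integral gives
$$Dm_t(x)=t\Sigma_t(x),\qquad 2t\,\partial_tL_t(x)=J_t(x)=\operatorname{tr}\big(t\Sigma_t(x)\big)+t\|m_t(x)-x\|^2.\tag{6.2}$$
The function $t\mapsto L_t(x)$ is concave and vanishes at zero. Also $Z_t(x)\ge e^{-th^2/2}\phi_x(h)$. Hence
$$J_t(x)\le2L_t(x),\qquad L_t(x)\le\Lambda_x(h)+th^2/2.\tag{6.3}$$
In particular, $L_t(x)=o(t)$ on the support of $\mu$.

Call $(t,A)$ *admissible at $x$* if $A\ge1$ and $L_t(x)-L_{t/4}(x)\le2A$. We then write $\omega=\sqrt{A/t}$. The number $A$ serves as a bound on the dimension at radius $\omega$. The choice $A=1+L_t(x)$ is always admissible.

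**Lemma 6.2.**

1. *For $x\in E$,*
$$\|m_t(x)-x-\varrho_t(x)v_x\|\le M\big((J_t(x)+2)/t\big)^{(1+\varepsilon)/2}.$$
*In case (b), also $\varrho_t(x)\ge c/\sqrt t$ for $t\ge C$.*
2. *If $(t,A)$ is admissible at $x$, then*
$$\phi_x(4\omega)\ge Z_t(x)/2,\qquad \int t^2\|y-x\|^4dQ_{t,x}\le CA^2,$$
*and $J_t(z)\le CA$ for all $z\in B(x,24\omega)$.*
3. *If $(t,A)$ is admissible at $x$ and $\sqrt t\,\|z-x\|\le\delta\le A^{-1/2}$, then*
$$\|m_t(z)-m_t(x)\|+|\varrho_t(z)-\varrho_t(x)|\le\frac{CA\delta}{\sqrt t},\qquad\|t\Sigma_t(z)-t\Sigma_t(x)\|\le CA^{3/2}\delta.$$

The next lemma turns coverings into lower bounds on mass. It needs no doubling property.

**Lemma 6.3.** *For $\mu$-almost every $x\in E$, the following holds for all small $h'$ and all $h\in[h',1]$. If $E\cap B(x,6h)$ is covered by $N$ sets of diameter at most $h'/3$, then*
$$\Lambda_x(h')\le\Lambda_x(h)+\log N+2\log\log(3N)+4\log\log(1/h').$$

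Let $\Omega$ be the modulus of continuity of $v$ on $E$. Fano's inequality gives the following covering bound.

**Lemma 6.4.** *Let $x\in E$, let $(t,A)$ be admissible at $x$, and let $K\ge2$ satisfy $\Omega(24\omega)+\omega^\varepsilon\le c/K$. Then $E\cap B(x,24\omega)$ is covered by at most $\exp(CA\log K)$ sets of diameter at most $\omega/K$.*

From now on, $\kappa=\varepsilon/100$.

**Lemma 6.5.** *For $\mu$-almost every $x\in E$, we have $L_t(x)=O(t^\kappa)$. For each $M'$, the map $v$ is Hölder continuous with exponent $\varepsilon/4$ on the compact set*
$$\{x\in E:\ 1+L_t(x)\le M't^\kappa\text{ for all }t\ge1\}.$$

We may therefore replace $E$ by one of these sets. For $x\in E$, write
$$\sigma=\log t,\qquad F(\sigma)=L_t(x),$$
so that $F'(\sigma)=J_t(x)/2$. Let $d_\sigma$ be the number of eigenvalues of $t\Sigma_t(x)$ exceeding $1-\sigma^{-2}$, counted with multiplicity. By (6.2), for $\sigma>1$,
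$$(1-\sigma^{-2})\,d_\sigma\le2F'(\sigma)-t\|m_t(x)-x\|^2.\tag{6.4}$$

**Lemma 6.6.** *For $\mu$-almost every $x\in E$, the following holds for all large $\sigma$ and all $A\le M't^\kappa$ such that $(t,A)$ is admissible at $x$. There is a subspace $V$, with $\dim V=d_\sigma$ in case (a) and $\dim V\le d_\sigma+1$ in case (b), such that*
$$\operatorname{dist}(z-z',V)\le C\sigma^2\big(A^{3/2}\delta\|z-z'\|+t^{-1/2-\varepsilon/10}\big)\tag{6.5}$$
*whenever $\delta\le A^{-1/2}$ and $z,z'\in E\cap B(x,\delta/\sqrt t)$. Moreover, for $0\le\Delta\le\varepsilon\sigma/10$,*
$$F(\sigma+\Delta)\le F(\sigma)+\tfrac12\Delta\dim V+CA(\log A+\log\sigma).\tag{6.6}$$

Together, (6.4) and (6.6) show that the slope of $F$ at one scale controls its average slope over a long range of finer scales.

### 6.3. Proof of Theorem 3.1

Fix $x\in E$ outside the null sets of the lemmas above and of Lemma B.2. Constants may now depend on $x$.

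**Step 1: the lower dimension is finite.** We show that $\liminf_{\sigma\to\infty}F(\sigma)/\sigma<\infty$.

Suppose not. For $A\ge1$, let $\sigma_A$ be the largest minimizer of $F(\sigma)-A\sigma$ over $\mathbb R$. It is nondecreasing in $A$, and $A=F'(\sigma_A)\le F(\sigma_A)$. Hence $\sigma_A\to\infty$. With $t=e^{\sigma_A}$, minimality shows that $(t,A)$ is admissible. Also $J_t(x)=2A$, and $A\le M't^\kappa$ for large $A$.

In case (b), Hölder's inequality and the fourth moment bound of Lemma 6.2 give
$$\sqrt t\,\varrho_t(x)\ge(2A)^{3/2}(CA^2)^{-1/2}=c\sqrt A.$$
By part 1 of that lemma, $t\|m_t(x)-x\|^2\ge1$ for large $A$. In both cases, (6.4) therefore gives $\dim V\le2A/(1-\sigma_A^{-2})$. With $\Delta=\varepsilon\sigma_A/10$, inequality (6.6) becomes
$$F(\sigma_A+\Delta)\le F(\sigma_A)+A\Delta+\mathcal E,\qquad\mathcal E=CA(\log A+\log\sigma_A).$$

Put $A'=A+3\mathcal E/\Delta$ and $f=F(\sigma_A)-A\sigma_A$. For $\sigma\le\sigma_A+\Delta/2$,
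$$F(\sigma)-A'\sigma\ge f-(A'-A)(\sigma_A+\Delta/2).$$
At $\sigma_A+\Delta$, the same function is at most $f+\mathcal E-(A'-A)(\sigma_A+\Delta)$, which is strictly smaller. Thus $\sigma_{A'}\ge(1+\varepsilon/20)\sigma_A$.

Iterate this from a large $A_0$. The scales $\sigma_j=\sigma_{A_j}$ grow at least geometrically, and
$$\log A_{j+1}-\log A_j\le C(\log A_j+\log\sigma_j)/\sigma_j.$$
The right side is bounded, because $A_j\le M'e^{\kappa\sigma_j}$. Hence $\log A_j=O(j)$, and the right side is then summable. So $A_j$ increases to a finite limit $A_\infty$. This gives $\sigma_j\le\sigma_{A_\infty}$ for all $j$, a contradiction.

Now fix $A>\max\{1,\liminf F(\sigma)/\sigma\}$ such that $2A-\frac12$ is an integer. Call $\sigma$ *good* if
$$F(\sigma)-A\sigma\le F(\sigma')-A\sigma'\qquad\text{for all }\sigma'\le\sigma.$$
The set $\mathcal G$ of good scales is closed and unbounded above. At a good scale, $(t,A)$ is admissible and $F'(\sigma)\le A$.

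**Step 2: case (b) is impossible.** For a good $\sigma$, let $\nu$ and $E'$ be the images of $\mu/Z_t(x)$ and $E$ under $y\mapsto\sqrt t(y-x)$. Goodness gives $Z_{t/R^2}(x)\le R^{2A}Z_t(x)$ for $R\ge1$. With Lemma 6.2, this yields
$$\nu(B(0,R))\le2R^{2A}\quad(R\ge1),\qquad\nu\big(B(0,4\sqrt A)\big)\ge\tfrac12.\tag{6.7}$$
By Lemma B.2, $\nu(B(0,R)\setminus E')\to0$ for each $R$, as $\sigma\to\infty$ in $\mathcal G$.

Put $k(y,z)=e^{-\|y-z\|^2/2}$ and
$$g(y)=\int k(y,z)\|z-y\|\,d\nu(z),\qquad W(y)=\int k(y,z)\langle z-y,e\rangle\,d\nu(z).$$
We have $|W|\le g$ everywhere. Since $J_t\le2M't^\kappa$ on $E$, part 1 of Lemma 6.2 gives, for large $\sigma$,
$$W(y)\ge\frac{g(y)}{2M},\qquad g(y)\ge c\int k(y,z)\,d\nu(z),\qquad y\in E'.\tag{6.8}$$

Let $\psi(y)=e^{-\lambda\|y\|}$ with $0<\lambda<1$. Then
$$\int\psi^{1/2}d\nu\le C\lambda^{-2A},\qquad\psi(y)\le\psi(y)^{1/2}\psi(z)^{1/2}e^{\|y-z\|/2}.$$
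It follows that $\psi g\le C\lambda^{-2A}\psi^{1/2}$. For fixed $\lambda$, the integral of $\psi g$ over the complement of $E'$ therefore tends to zero.

Exchange $y$ and $z$, and then split the integral at $\|z-y\|=\lambda^{-1/2}$. This gives
$$\begin{aligned}\int\psi W\,d\nu&=\frac12\iint k(y,z)\langle z-y,e\rangle\big(\psi(y)-\psi(z)\big)\,d\nu\,d\nu\\&\le\lambda\iint\psi(y)k(y,z)\|z-y\|^2\,d\nu\,d\nu\\&\le\lambda^{1/2}\int\psi g\,d\nu+C\lambda^{-4A}e^{-1/(4\lambda)}.\end{aligned}$$
Combining this with (6.8), as $\sigma\to\infty$ in $\mathcal G$,
$$\Big(\frac1{2M}-\lambda^{1/2}\Big)\int\psi g\,d\nu\le C\lambda^{-4A}e^{-1/(4\lambda)}+o(1).$$
On the other hand, (6.7) and (6.8), applied on $E'\cap B(0,4\sqrt A)$, bound $\int\psi g\,d\nu$ below by a positive constant independent of $\lambda$ and of large $\sigma$. For small $\lambda$ this is a contradiction. Since $x$ was almost any point of $E$, we conclude that $\mu(E)=0$ in case (b).

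**Step 3: in case (a), the dimension is an integer.** Let $d$ be the lower limit of $d_\sigma$ as $\sigma\to\infty$ in $\mathcal G$. By (6.4) and the choice of $A$, we have $d\le2A-\frac12$. The set $\Gamma=\{\sigma\in\mathcal G:d_\sigma=d\}$ is unbounded above.

The running minimum of $F(\sigma)-A\sigma$ is locally Lipschitz. Its derivative is $F'-A$ almost everywhere on $\mathcal G$, and zero off $\mathcal G$. Let $I=[\sigma_1,\sigma_2]$ with $\sigma_1$ large and good, and write $|\cdot|$ for Lebesgue measure. Then (6.4) gives
$$\begin{aligned}F(\sigma_2)-F(\sigma_1)&\ge\int_{I\cap\mathcal G}F'+A\,|I\setminus\mathcal G|\\&\ge\frac d2|I|+\frac14|I\setminus\Gamma|-\frac C{\sigma_1}.\end{aligned}\tag{6.9}$$

Take $\sigma_1\in\Gamma$ and $\sigma_2=(1+\varepsilon/10)\sigma_1$. Comparing (6.9) with (6.6), we find
$$|I\setminus\Gamma|\le C\log\sigma_1.$$
In particular, the right half of $I$ contains another point of $\Gamma$, from which we can start again. By induction, every large $\sigma$ is within $C\log\sigma$ of $\Gamma$. Summing (6.6) along these geometrically spaced points, and using (6.9), we obtain
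$$\frac{d\sigma}2-C\le F(\sigma)\le\frac{d\sigma}2+C\log^2\sigma.$$
Now use (6.3), and part 2 of Lemma 6.2 with the admissible value $1+L_t(x)$. They give
$$\phi_x(h)=O(h^d),\qquad\Lambda_x(h)=(d+o(1))\log(1/h).\tag{6.10}$$

**Step 4: in case (a), $E$ has a tangent plane at $x$.** Given a small $h$, Step 3 allows us to choose $\sigma\in\Gamma$ such that $\delta=h\sqrt t$ lies between $\sigma^{-C}t^{-\varepsilon/20}$ and $\sigma^Ct^{-\varepsilon/20}$. Apply (6.5) with $z'=x$. It provides a subspace $V_h$ of dimension $d$ such that
$$\operatorname{dist}(z-x,V_h)\le h^{1+\gamma},\qquad z\in E\cap B(x,h),\tag{6.11}$$
where $\gamma=\varepsilon/12$. If $d=0$, this makes $x$ an isolated point of $E$. There are only countably many such points.

Let $d\ge1$, and let $\vartheta$ be the operator norm distance between the orthogonal projections onto $V_h$ and $V_{2h}$. It equals the largest singular value of the projection from $V_h$ to $V_{2h}^\perp$. Let $w\in V_h$ be a corresponding unit singular vector. Then
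$$\vartheta\,|\langle y,w\rangle|\le\operatorname{dist}(y,V_{2h}),\qquad y\in V_h.$$

Suppose that $\vartheta\ge h^{\gamma/2}$. By (6.11) at radii $h$ and $2h$, the set $E\cap B(x,h)$ lies within $Ch^{1+\gamma/2}$ of $x+(V_h\cap w^\perp)$. It is therefore covered by $Ch^{-(d-1)\gamma/2}$ sets of diameter $Ch^{1+\gamma/2}$. Lemma 6.3 gives
$$\Lambda_x(3Ch^{1+\gamma/2})-\Lambda_x(h/6)\le\big(d-1+o(1)\big)\frac\gamma2\log\frac1h.$$
For small $h$ this contradicts (6.10).

Hence $\vartheta<h^{\gamma/2}$ for all small $h$. The spaces $V_{2^{-j}}$ therefore converge to a subspace $T_x$ of dimension $d$, and
$$\operatorname{dist}(z-x,T_x)=o(\|z-x\|),\qquad z\to x,\ z\in E.$$

The space of $d$-dimensional subspaces is separable. We can thus split the points of dimension $d$ into countably many sets of small diameter, on each of which
$$\operatorname{dist}(z-z',T)\le\|z-z'\|/2$$
for a fixed subspace $T$ of dimension $d$. Each such set lies in a Lipschitz graph over $T$. Finally, (6.10) and Lemma B.3 give absolute continuity. ∎

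## References

1. A. Baíllo, A. Grané, Local linear regression for functional predictor and scalar response, *J. Multivariate Anal.*, **100** (2009), 102–111.
2. J. Barrientos-Marin, F. Ferraty, P. Vieu, Locally modelled regression and functional data, *J. Nonparametr. Stat.*, **22** (2010), 617–632.
3. A. Berlinet, A. Elamine, A. Mas, Local linear regression for functional data, arXiv:0710.5218.
4. O. Bouanani, S. Bouzebda, Limit theorems for local polynomial estimation of regression for functional dependent data, *AIMS Mathematics*, **9** (2024).
5. R. Cao, A. Okuno, K. Nakagawa, H. Shimodaira, Improving nonparametric classification via local radial regression with an application to stock prediction, arXiv:2112.13951.
6. L. Carleson, On mappings, conformal at the boundary, *J. Analyse Math.*, **19** (1967), 1–13.
7. T. M. Cover, J. A. Thomas, *Elements of information theory*, 2nd ed., Wiley, 2006.
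8. F. Ferraty, A. Mas, P. Vieu, Nonparametric regression on functional data: inference and practical aspects, *Aust. N. Z. J. Stat.*, **49** (2007), 267–286.
9. F. Ferraty, S. Nagy, Scalar-on-function local linear regression and beyond, arXiv:1907.08074.
10. F. Ferraty, P. Vieu, *Nonparametric functional data analysis*, Springer, 2006.
11. J. Heinonen, *Lectures on analysis on metric spaces*, Springer, 2001.
12. M. Jirak, A. Kneip, A. Meister, M. Pahl, Nonparametric local polynomial regression for functional covariates, arXiv:2504.05819.
13. A. Mas, Representation of small ball probabilities in Hilbert space and lower bound in regression for functional data, arXiv:0901.0264.
14. D. H. Matsuoka, H. da Silva Torrent, Strong consistency of the local linear estimator for a generalized regression function with dependent functional data, arXiv:2603.04690.
15. P. Mattila, D. Preiss, Rectifiable measures in $\mathbb R^n$ and existence of principal values for singular integrals, *J. London Math. Soc.*, **52** (1995), 482–496.
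16. A. Okuno, H. Shimodaira, Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate, arXiv:2002.03054.
17. D. Preiss, Gaussian measures and the density theorem, *Comment. Math. Univ. Carolin.*, **22** (1981), 181–193.
18. D. Preiss, Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities, *Ann. of Math.*, **125** (1987), 537–643.
19. G. Szegő, *Orthogonal polynomials*, 4th ed., American Mathematical Society, 1975.
20. M. Villa, A square function involving the center of mass and rectifiability, *Math. Z.*, **301** (2022).
21. Y. Yang, A. Barron, Information-theoretic determination of minimax rates of convergence, *Ann. Statist.*, **27** (1999), 1564–1599.
22. Z. Zhou, Z. Lin, Asymptotic normality of locally modelled regression estimator for functional data, *J. Nonparametr. Stat.*, **28** (2016), 116–131.

## A. Appendix

*Proof of Lemma 6.1.* We may assume $\varepsilon<1$ and $\tau\le1/2$. Write $\phi=\phi_x$. Let $\pi_h$ be the orthogonal polynomial of degree $p$ for the measure $w_h(d\rho)=(h-\rho)_+\,d\phi(\rho)$, normalized by $\pi_h(0)=1$. Its zeros $z_1<\dots<z_p$ lie in $(0,h)$.

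These zeros are the eigenvalues of the form $\int\rho q^2dw_h$ relative to $\int q^2dw_h$, on polynomials $q$ of degree less than $p$. The eigenvectors are $q_i=\pi_h/(\rho-z_i)$.

*The zeros increase with $h$.* We use Markov's argument [19, Section 6.12]. Each $z_i$ is locally Lipschitz in $h$. Almost everywhere, its derivative has the sign of $\int_{[0,h]}(\rho-z_i)q_i^2\,d\phi$. By orthogonality,
$$(h-z_i)\int_{[0,h]}(\rho-z_i)q_i^2\,d\phi=\int\pi_hq_i\,dw_h+\int_{[0,h]}\pi_h^2\,d\phi\ge0.$$

*The zeros are at least $ch$.* Since $q_1$ has $p-1$ roots, one of the $p$ disjoint intervals $(\tau^{j+2}h,\tau^{j-1}h]$, $j=2,5,\dots,3p-1$, contains none of them. Put $I=(\tau^{j+1}h,\tau^jh]$. Comparing factors, for $\rho\in I$ and $0\le\rho'\le\tau^{j+1}h$,
$$|q_1(\rho')|\le2^p|q_1(\rho)|,\qquad h-\rho'\le2(h-\rho).$$
By (H1), the interval $I$ has $\phi$-mass at least $\phi(\tau^{j+1}h)$. Hence the measure $q_1^2w_h$ puts at least a fraction $(1+2\cdot4^p)^{-1}$ of its mass above $\tau^{3p}h$. Its mean $z_1$ is therefore at least $ch$.

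We conclude that $\pi_h(\rho)=\sum_l(-1)^le_l(h)\rho^l$, where each $e_l$ is positive, nonincreasing, and at most $Ch^{-l}$.

*Changes of the intercept determine changes of the whole fit.* Let $\rho(u)$ be the quantile function of $\phi$, and put $g(u)=\mathbb E(X-x\mid\|X-x\|=\rho(u))$. Let $P^u$ minimize $\int_0^u\|g(s)-P(\rho(s))\|^2ds$, so that $P^{\phi(h)}=P_h$. Let $k_u$ be the reproducing kernel of scalar polynomials of degree at most $p$ for the corresponding inner product.

The map $u\mapsto P^u$ is locally absolutely continuous. Differentiating the normal equations gives, almost everywhere,
$$\partial_uP^u=k_u(\cdot,\rho(u))\,\big(g(u)-P^u(\rho(u))\big).\tag{A.1}$$
By the reproducing property, $k_u(\cdot,\rho(u))$ is orthogonal in $L^2(w_{\rho(u)})$ to all polynomials of degree less than $p$. It is therefore a nonzero multiple of $\pi_{\rho(u)}$, and
$$\partial_uP^u=\pi_{\rho(u)}\;\partial_uP^u(0).\tag{A.2}$$

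Suppose that $\phi$ has an atom at $h$. On $(\phi(h-),\phi(h))$, equation (A.1) shows that the residual keeps a fixed direction, and $k_u(0,h)$ keeps a fixed sign. So $P^u(0)$ stays on the segment joining its two end values. Thus $\|P^u(0)\|\le C\rho(u)^{1+\varepsilon}$ for all small $u$.

Write $P_h(\rho)=\sum_lc_l(h)\rho^l$. Integrate (A.2) by parts, using the monotonicity of $e_l$. This gives
$$\|c_l(h)-c_l(h')\|\le Ch^{1+\varepsilon-l},\qquad h/2\le h'\le h.$$
Summing over dyadic radii, we get $c_1(h)=v_x+O(h^\varepsilon)$ for some $v_x$, and $c_l(h)=O(h^{1+\varepsilon-l})$ for $l\ge2$. Hence $P_h(\rho)=\rho v_x+O(h^{1+\varepsilon})$ uniformly on $[0,h]$. The least squares residual has mean zero on $B(x,h)$, so (H3) follows. ∎

*Proof of Lemma 6.2.* (1) Integrate (6.1) against $the^{-th^2/2}dh$. By Fubini's theorem,
$$\|m_t(x)-x-\varrho_t(x)v_x\|\le M\int\!\!\int_0^\infty\big(\|y-x\|^2+2s/t\big)^{(1+\varepsilon)/2}e^{-s}\,ds\,dQ_{t,x}(y).$$
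Jensen's inequality gives the first claim. In case (b), for large $t$,
$$Q_{t,x}\big(B(x,\tau^2/\sqrt t)\big)\le\frac{\phi_x(1/\sqrt t)}{4Z_t(x)}\le\frac{e^{1/2}}4<\frac12.$$
This gives the second claim.

(2) Put $\zeta=\|y-x\|/\omega$, and let $\mathbb E_x$ denote expectation under $Q_{t,x}$. Admissibility says that $\mathbb E_xe^{3A\zeta^2/8}\le e^{2A}$. By Jensen's inequality,
$$\mathbb E_xe^{3\zeta^2/8}\le e^2,\qquad\mathbb E_x\zeta^2\le16/3.\tag{A.3}$$
The first two claims follow from (A.3) and Markov's inequality.

For the third claim, use
$$\tfrac12\|y-x\|^2-\|x-z\|^2\le\|y-z\|^2\le2\|y-x\|^2+2\|x-z\|^2.$$
Together with concavity in $t$, this gives
$$\tfrac14J_t(z)\le L_t(z)-L_{t/2}(z)\le L_{2t}(x)-L_{t/4}(x)+\tfrac54t\|x-z\|^2.$$
Since $L_{2t}(x)\le L_t(x)+J_t(x)/2$, the right side is at most $CA$.

(3) The density of $Q_{t,z}$ with respect to $Q_{t,x}$ is $e^U/\mathbb E_xe^U$, where $U=t\langle y-x,z-x\rangle$. Here $|U|\le\delta\sqrt A\,\zeta\le\zeta$. By (A.3), this density differs from one by at most $C\delta\sqrt A\,e^{2\zeta}$.

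Hence, for $j=1,2$, the expectation of a function bounded in norm by $(\sqrt t\|y-x\|)^j$ changes by at most $C\delta A^{(j+1)/2}$. The stated bounds follow, once we note that replacing $\|y-x\|$ by $\|y-z\|$ costs at most $\delta/\sqrt t$. ∎

*Proof of Lemma 6.3.* Fix radii $a'\le a$ and numbers $N,\lambda>0$. Let $S$ be the set of $x\in E$ such that

- $E\cap B(x,2a)$ can be covered by at most $N$ sets of diameter at most $a'$;
- $\phi_x(a')<\lambda\phi_x(a)$.

Choose a maximal family $(x_i)$ in $S$ with mutual distances greater than $2a$. Make the choice successively in the classes $2^{-m-1}<\phi_x(a)\le2^{-m}$, $m=0,1,\dots$. Every $y\in S$ can then be assigned to some $x_i$ with $\|y-x_i\|\le2a$ and $\phi_y(a)\le2\phi_{x_i}(a)$.

A covering set for $x_i$ that contains such a point $y$ lies in $B(y,a')$. Its outer measure is thus at most $2\lambda\phi_{x_i}(a)$. The balls $B(x_i,a)$ are disjoint, so $S$ has outer measure at most $2N\lambda$.

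Apply this with
$$a=e^{-i},\qquad a'=e^{-j},\qquad N=e^m,\qquad\lambda=e^{-m}m^{-2}j^{-3},$$
for integers $0\le i\le j$ and $j,m\ge1$. The bounds are summable. The lemma follows from the Borel–Cantelli lemma, on taking $i=\lfloor\log(1/h)\rfloor$, $j=\lceil\log(1/h')\rceil$ and $m=\lfloor\log N\rfloor+1$. ∎

*Proof of Lemma 6.4.* For $z\in E\cap B(x,24\omega)$, Lemma 6.2 gives $\operatorname{tr}\Sigma_t(z)\le C\omega^2$ and $\varrho_t(z)\le C\omega$. It also gives
$$\|m_t(z)-z-\varrho_t(z)v_x\|\le C\omega\big(\omega^\varepsilon+\Omega(24\omega)\big).$$
Take the constant $c$ in the statement small enough. We can then split these points into at most $CK$ classes according to the value of $\varrho_t(z)$, so that each class has a vector $w$ with
$$\|m_t(z)-z-w\|\le\omega/(16K).$$

Let $S$ be a subset of one class, with diameter at most $a$, where $\omega/K\le a\le48\omega$. Let $z_1,\dots,z_N\in S$ have mutual distances greater than $a/4$. Draw $k=\lceil C'\omega^2/a^2\rceil$ independent points from $Q_{t,z_i}$, and let $\bar y$ be their mean.

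If $C'$ is large, Chebyshev's inequality gives $\|\bar y-m_t(z_i)\|\le a/16$ with probability at least $1/2$. On that event $\|\bar y-w-z_i\|\le a/8$, so the sample identifies $i$.

The log-likelihood ratio of $Q_{t,z_i}$ and $Q_{t,z_j}$ is $t\langle y,z_i-z_j\rangle$ plus a constant. The sum of their two Kullback–Leibler divergences is therefore
$$t\langle m_t(z_i)-m_t(z_j),z_i-z_j\rangle\le2ta^2.$$
For samples of size $k$, each divergence is at most $2kta^2\le CA$. Lemma B.1 gives $\log N\le CA$.

Taking a maximal family, we cover $S$ by at most $e^{CA}$ subsets of diameter at most $a/2$. Repeating this halving $O(\log K)$ times proves the lemma. ∎

*Proof of Lemma 6.5.* Fix $K\ge2$ and take $A=1+L_t(x)$. Since $L_t(x)=o(t)$, we have $\omega\to0$, so Lemma 6.4 applies for large $t$. Use Lemma 6.3 with $h=4\omega$ and $h'=3\omega/K$. With Lemma 6.2 and (6.3), it gives, for almost every $x$ and all large $t$,
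$$1+L_{K^2t}(x)\le1+\Lambda_x(3\omega/K)+\tfrac92A\le C(\log K)\big(1+L_t(x)\big)+C\log\log t.$$
The constant $C$ does not depend on $K$. Choose $K$ with $C\log K\le K^\kappa$. Iteration and monotonicity in $t$ give $L_t(x)=O(t^\kappa)$.

The second assertion needs proof only in case (b). For nearby points $x,z$ of the stated set, take
$$t=\|x-z\|^{-1},\qquad A=M't^\kappa,\qquad\delta=t^{-1/2}.$$
Apply part 1 of Lemma 6.2 at both points and compare them by part 3. We obtain
$$c\|v_x-v_z\|\le\sqrt t\,\varrho_t(x)\|v_x-v_z\|\le CA\big(t^{-1/2}+t^{-\varepsilon/2}\big)\le C\|x-z\|^{\varepsilon/4}.\qquad∎$$

*Proof of Lemma 6.6.* Put $T=t\Sigma_t(x)$. For $z\in E\cap B(x,\delta/\sqrt t)$, Lemmas 6.2 and 6.5 give
$$\|m_t(z)-z-\varrho_t(z)v_x\|\le CAt^{-1/2-\varepsilon/8}\le Ct^{-1/2-\varepsilon/10}.$$
By (6.2) and part 3 of Lemma 6.2,
$$\|m_t(z)-m_t(z')-T(z-z')\|\le CA^{3/2}\delta\|z-z'\|.$$
Hence
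$$\operatorname{dist}\big((I-T)(z-z'),\mathbb Rv_x\big)\le C\big(A^{3/2}\delta\|z-z'\|+t^{-1/2-\varepsilon/10}\big).$$

Let $V_0$ be the span of the eigenvectors counted by $d_\sigma$. Let $R$ equal zero on $V_0$ and $(I-T)^{-1}$ on $V_0^\perp$. Then $\|R\|\le\sigma^2$, and $R(I-T)$ is the orthogonal projection onto $V_0^\perp$. This proves (6.5) with $V=V_0+\mathbb R\,Rv_x$. Note that $\dim V\le CA$.

To prove (6.6), put $\delta_0=c\sigma^{-2}A^{-3/2}$, with $c$ so small that the coefficient of $\|z-z'\|$ in (6.5) is at most $1/2$. Put $h_1=\delta_0/(6\sqrt t)$. Then
$$K:=3\omega/h_1=C\sigma^2A^2\le C\sigma^2t^{\varepsilon/50},\qquad\Omega(24\omega)+\omega^\varepsilon\le Ct^{-\varepsilon/10}.$$
So Lemma 6.4 applies for large $t$. With Lemmas 6.2 and 6.3, it gives
$$\Lambda_x(h_1)\le F(\sigma)+CA(\log A+\log\sigma).\tag{A.4}$$

Let $h'=e^{-(\sigma+\Delta)/2}$. By (6.3), $F(\sigma+\Delta)\le\Lambda_x(h')+1/2$. If $h'\ge h_1$, then (A.4) already proves (6.6).

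Otherwise, note that $h'\ge t^{-1/2-\varepsilon/20}$. Let $\Pi_V$ be the orthogonal projection onto $V$. For large $t$, inequality (6.5) gives
$$\|z-z'\|\le2\|\Pi_V(z-z')\|+h'/6,\qquad z,z'\in E\cap B(x,6h_1).$$
Cover the projection of this set by sets of diameter $h'/12$. This covers $E\cap B(x,6h_1)$ by at most
$$(Ch_1/h')^{\dim V}\le(Ce^{\Delta/2})^{\dim V}$$
sets of diameter at most $h'/3$. Lemma 6.3 and (A.4) now give (6.6). ∎

## B. Appendix

**Lemma B.1** (Fano's inequality [7]). *Suppose that $N$ probability measures have pairwise Kullback–Leibler divergences at most $\mathcal K$. If a test identifies each of them with probability at least $1/2$, then $\log N\le2(\mathcal K+\log2)$.*

**Lemma B.2** (density along doubling radii). *Let $E$ be closed. For $\mu$-almost every $x\in E$ and every $D$,*
$$\mu(B(x,h)\setminus E)/\phi_x(h)\to0$$
*as $h\to0$ through radii satisfying $\phi_x(5h)\le D\phi_x(h)$.*

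*Proof.* Fix an integer $D$. Consider the points of $E$ that have arbitrarily small such radii with ratio greater than $1/D$. By the $5r$-covering lemma [11, Theorem 1.2], they are covered by the fivefold enlargements of disjoint balls of this kind, with radii at most $a$. Their outer measure is thus at most
$$D^2\mu\{y:0<\operatorname{dist}(y,E)\le a\}.$$
This tends to zero with $a$. Taking the union over $D$ completes the proof. ∎

**Lemma B.3.** *The restriction of $\mu$ to $\{x:\phi_x(h)=O(h^d)\}$ is absolutely continuous with respect to $d$-dimensional Hausdorff measure.*

*Proof.* Consider the subset where $\phi_x(h)\le mh^d$ for all $h\le1$. Any set of diameter $a\le1$ that meets it has outer $\mu$-measure at most $ma^d$. So its Hausdorff-null subsets are $\mu$-null. Take the union over $m$. ∎
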